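# An Adaptive Tensor Spectral Method for Partitioning Uniform Hypergraphs without an Eigen-gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for hypergraph partitioning usually contract the affinity tensor to a matrix, and their guarantees require this matrix to distinguish the classes. We remove the requirement by contracting the tensor against the clusters found so far. The resulting polynomial-time algorithm recovers the planted partition exactly under a condition that allows arbitrary class-dependent edge probabilities, unequal classes and a growing number of classes. This strengthens the consistency theorem of Ghoshdastidar and Dukkipati (2015). We then associate with every fixed identifiable model an explicit integer $r$ between 2 and the edge size. We prove that $\omega(n^{r/2})$ edges suffice for consistent partitioning in polynomial time and that, for $r\ge3$, low-degree polynomials fail with $n^{r/2-\varepsilon}$ edges. For $r=2$ we attain the sharp threshold for exact recovery, also in models excluded from earlier results.

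## 1. Introduction

A convenient way to cluster data with $m$-way affinities is to sum out $m-2$ indices of the affinity tensor and apply spectral clustering to the remaining matrix. Ghoshdastidar and Dukkipati (2015), henceforth GD, derived this method from a tensor trace maximization problem. They analyzed it in a model where edges have probability $q+p_j$ inside class $j$ and $q$ elsewhere. Their Theorem 5 bounds the number of misclustered vertices by
$$O\!\left(k\,n_{\max}\,n\log n/\delta_n^2\right).\tag{1}$$
Here $n$ is the number of vertices, $k$ the number of classes, $n_{\max}$ the largest class size, and $\delta_n$ an eigen-gap of the expected matrix.

Later work improved the rate and treated general models, but kept an assumption of the same kind: the classes must differ in the expected matrix. For graphs, this only says that the classes are identifiable. For hypergraphs it is a real restriction, since contraction can erase the difference between two classes. Unfolding the whole tensor avoids the restriction, but needs about $n^{m/2}$ edges instead of about $n$.

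This paper determines how many edges a given model needs. We use two observations. Any number of modes can be left uncontracted. Moreover, once a coarse partition is known, the other modes can be contracted against its parts, which can reveal structure that the all-ones vector averages away.

Our first result, Theorem 4, replaces the eigen-gap by an adaptive gap and gives exact recovery. In the model of GD, with classes of at least logarithmic size, it gives zero error whenever (1) is $o(n)$. Our second result identifies the exponent of the required number of edges for every fixed model, by an algorithm without logarithmic loss (Theorem 10) and a low-degree lower bound (Theorem 11).

## 2. Planted Partitions in Uniform Hypergraphs

Fix $m\ge2$. The vertex set $V$ is divided into $k\ge2$ classes $V_1,\dots,V_k$ of sizes $n_1,\dots,n_k$, and $\sigma(v)$ is the class of $v$. Each $m$-set $\{i_1,\dots,i_m\}$ is an edge independently with probability $P(\sigma(i_1),\dots,\sigma(i_m))$, where $P$ is any symmetric array with entries in $[0,\rho]$ and $0<\rho\le1$. All of these parameters may depend on $n$.

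We write $\mathbf W$ for the affinity tensor, which vanishes when indices repeat, and view tensors as multilinear forms. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $m$.

### 2.1. Contracting with a Coarse Partition

A *grouping* is a partition $\mathcal P$ of $\{1,\dots,k\}$. We identify each block with the union of its classes. A grouping is *coarse* if some block contains two or more classes.

A *context* for $\mathcal P$ is a tuple $S=(S_{t+1},\dots,S_m)$, where $2\le t\le m$ and each $S_l$ is a block or $V$. Put
$$h_l=\frac{1_{S_l}}{\sqrt{|S_l|}},\qquad \beta=\prod_{l>t}|S_l|^{-1/2},\qquad \ell=\begin{cases}\log n&\text{if every }S_l=V,\\ k+\log n&\text{otherwise.}\end{cases}$$
The matrix of GD corresponds to $t=2$ and $S=(V,\dots,V)$.

**Definition 1 (Separation).** For $v\in V_a$ and $v'\in V_b$, let $D$ be the tensor of order $m-1$ with entries $\mathsf E\mathbf W_{vi_2\dots i_m}-\mathsf E\mathbf W_{v'i_2\dots i_m}$, set to zero if some $i_l\in\{v,v'\}$. With $n_{ab}=\min(n_a,n_b)$, the separation and noise level in context $S$ are
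$$\delta(a,b;S)=\sqrt{n_{ab}}\max_{\|x_2\|=\dots=\|x_t\|=1}|D(x_2,\dots,x_t,h_{t+1},\dots,h_m)|,$$
$$\nu(a,b;S)=\sqrt{\rho\ell\,(n^{t/2}+k^{t-1}n_{ab})}+\beta\ell .$$
These do not depend on the choice of $v$ and $v'$.

**Definition 2 (Adaptive gap).** Let
$$\Gamma_n=\min_{\mathcal P}\ \max_{\mathcal Q}\ \min_{a,b}\ \max_S\ \frac{\delta(a,b;S)}{\nu(a,b;S)} .$$
Here $\mathcal P$ ranges over coarse groupings and $\mathcal Q$ over strict refinements of $\mathcal P$. The classes $a,b$ share a block in $\mathcal P$ but not in $\mathcal Q$, and $S$ is a context for $\mathcal P$.

Thus $\Gamma_n$ is large when every incomplete solution supplies enough context to be refined.

### 2.2. The Order of a Pattern

A *pattern* consists of a fixed $k$, proportions $\pi_1,\dots,\pi_k>0$, and a symmetric array $B$ with entries in $[0,1]$ whose slices $B(a,\cdot)$ are distinct. The last condition is necessary for identifiability. For blocks $S_{t+1},\dots,S_m$ of a grouping, define
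$$B_S(a_1,\dots,a_t)=\sum_{c_{t+1}\in S_{t+1},\dots,c_m\in S_m}\pi_{c_{t+1}}\cdots\pi_{c_m}\,B(a_1,\dots,a_t,c_{t+1},\dots,c_m).$$

**Definition 3 (Order).** The *$t$-refinement* of $\mathcal P$ keeps two classes $a,b$ of a block together exactly when $B_S(a,\cdot)=B_S(b,\cdot)$ for all tuples $S$ of blocks. A grouping is *$t$-stable* if it equals its $t$-refinement. The *order* $r$ of the pattern is the least $t\ge2$ for which no coarse grouping is $t$-stable.

Since the slices are distinct, $r\le m$.

## 3. Relation with Existing Guarantees

**Reduction to a matrix.** Ghoshdastidar and Dukkipati (2017) treat sparse and general models under an eigen-gap condition. For assortative models, minimax rates (Chien et al., 2019), sharp thresholds (Gaudio & Joshi, 2023) and exact recovery of many classes (Cole & Zhu, 2020; Lee et al., 2020) are known. We do not improve these in their own settings.

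The closest results are those of Zhang and Tan (2023) and Dumitriu and Wang (2023). They attain the exact recovery threshold in general models, except where the expected matrix fails to separate two classes. Theorems 10 and 11 address these remaining models.

**Unfolding the tensor.** Methods based on higher-order SVD (Ghoshdastidar & Dukkipati, 2014; Han et al., 2022) correspond to $t=m$. Han et al. give evidence that the exponent $m/2$ is unavoidable for the worst model. We find the exponent for each model.

**Planted constraint satisfaction.** For two balanced classes, $r$ is essentially the distribution complexity of Feldman et al. (2015), whose algorithm uses $O(n^{r/2}\log n)$ constraints. See also Florescu and Perkins (2016). Pairing edges that share $r-1$ vertices is an idea from this literature. Kunisky (2024) proves lower bounds for *detection* in general block models in terms of a marginal order. Both notions involve only the one-block grouping, which does not determine the exponent for recovery (Example 2).

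**Learning in stages.** The order is analogous to the leap exponents of Abbe et al. (2023) and Damian et al. (2025) in regression. Removing large graph clusters to expose small ones is due to Ailon et al. (2013).

**Techniques.** We use sample splitting with projection (McSherry, 2001), leaving out the tested vertices (Gao et al., 2017), Grothendieck's inequality for sparse graphs (Guédon & Vershynin, 2016), likelihood refinement (Abbe & Sandon, 2015) and the cumulant bound of Schramm and Wein (2022).

## 4. Adaptive Higher-order Clustering

### 4.1. The Method

A *split* assigns each vertex independently and uniformly to one of the groups $G_0,\dots,G_m$. The constant $C_1$ is specified in Lemma 9.

**Algorithm 1.** The input is $\mathbf W$, $k$ and $\rho$.

1. Draw $n$ independent splits. Start with the partition $\{V\}$.
2. For each pair $v,v'$ in a common part, each context $S$ formed from the current parts and $V$, and each split, remove $v,v'$ from the groups and do the following.
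   - Contract each mode $l>t$ of $\mathbf W$ with $\tilde h_l$, the restriction of $h_l$ to $G_l$.
   - For $i=2,\dots,t$, unfold the result into a matrix $X_i$ with rows in $G_i$ and columns in $\prod_{l\le t,\,l\ne i}G_l$. Define $X_i'$ likewise, with rows in $G_0$. Let $U_i$ contain $k$ leading left singular vectors of $X_iX_i'^T$.
   - For each choice of columns $u_i$ of $U_i$, let $g=u_2\otimes\dots\otimes u_t\otimes\tilde h_{t+1}\otimes\dots\otimes\tilde h_m$. Obtain $\bar g$ by clipping its entries at $\pm\sqrt{\rho/\ell}$, and compute
   $$Z=\sum_{T\in G_2\times\dots\times G_m}(\mathbf W_{vT}-\mathbf W_{v'T})\,\bar g_T .$$
   Mark the pair if $|Z|>C_1\sqrt{\rho\ell}$.
3. Replace each part by the connected components of its graph of unmarked pairs. If the partition changed, return to Step 2. Otherwise output it.

The running time is $n^{O(m)}$ for every $k$.

### 4.2. Consistency of Algorithm 1

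**Theorem 4.** There is $C_0=C_0(m)$ such that, if $\min_a n_a\ge C_0\log n$ and $\Gamma_n\ge C_0$, then Algorithm 1 outputs the planted partition with probability at least $1-n^{-2}$.

We first specialize to the model of GD. Put $\lambda_j=p_jn_j^{m-1}/n^{m/2-1}$, let $j^*$ minimize $\lambda_j$, and let $\lambda'=\min_{j\ne j^*}\lambda_j$. Their eigen-gap is
$$\delta_n=\frac{\lambda_{j^*}}2+\frac{(\lambda'-\lambda_{j^*})\,q\,n_{j^*}n^{m/2-1}}{2(\lambda'-\lambda_{j^*}+qn^{m/2})}\ \le\ \max\Big(\lambda_{j^*},\frac{\lambda' n_{j^*}}n\Big)\le\lambda'.\tag{2}$$

**Corollary 5.** In the model of GD, suppose that $\min_j n_j\ge C_0\log n$ and $\delta_n\ge C\sqrt{\rho\,k\,n_{\max}\log n}$. Then Algorithm 1 makes no error, with probability at least $1-n^{-2}$.

Take $\rho=1$. If the condition on $\delta_n$ fails, the bound (1) is of order at least $n$. If it holds, the error is zero, and the failure probabilities are summable. So Algorithm 1 satisfies (1) almost surely. It also reaches zero error with an eigen-gap smaller by a factor $\sqrt n$ than (1) requires. The size assumption concerns only $j^*$, since (2) then forces $n_j\ge\sqrt n$ for the other classes.

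**Corollary 6.** Let $P=q+pB$ and $\rho=p+q$, where $(B,\pi)$ is a pattern of order $r$ and $n_a/n\to\pi_a$. There is $K=K(B,\pi)$ such that Algorithm 1 makes no error, with probability tending to one, whenever
$$\frac{p^2n^m}{p+q}\ge K\,n^{r/2}\log n .$$

**Example 1.** Contexts help even in the model of GD. Let $m\ge3$, let the $p_j>0$ and $q$ be constant, and take class sizes $n-2s,s,s$ with $s\le n/4$. The trivial context separates the large class from the others. The union of the small classes, used as a context, then gives them separation $\Omega(s^{m/2})$. Theorem 4 therefore applies once $s$ exceeds a constant multiple of $(n\log n)^{1/m}$, whereas (1) needs $s>\sqrt n$.

**Example 2.** Let $m\ge3$ and $2\le j\le m$. Take four equal classes indexed by $(x,y)\in\{\pm1\}^2$, and
$$B=\frac12+\frac15\operatorname*{avg}_{i<i'}x_ix_{i'}+\frac15\operatorname*{avg}_{|I|=j}\ \prod_{i\in I}y_i\prod_{i\notin I}x_i .$$
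Averaging over any one vertex removes the last term. Hence every proper marginal of $B$ is blind to $y$, and only the full unfolding, with exponent $m/2$, sees it without a context.

Nevertheless $r=j$. The grouping by $x$ is $t$-stable for $t<j$. In a $j$-stable grouping, the second term makes $x$ constant on blocks. The set $\{x=1\}$ is then a union of blocks, and summing over it makes $y$ constant on blocks too. For $j=2$, Corollary 6 needs only $O(n\log n)$ edges, whatever $m$ is.

### 4.3. Proof of Theorem 4

The proof rests on three lemmas, proved in the supplementary material. In each, we fix $v\in V_a$, $v'\in V_b$ and a context whose sets are unions of classes. Put
$$A=2m+10,\qquad \tau=\sqrt{\rho n^{t/2}\ell}+\beta\ell .$$
A split is *balanced* if, after removal of any two vertices, each group contains between $n_j/(2m+2)$ and $2n_j/(m+1)$ vertices of each class $j$.

The first lemma says that splitting often preserves the separation.

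**Lemma 7.** With probability at least $c$ over a split, there are vectors $x_l$ supported on $G_l$, of norm at most one, such that
$$|D(x_2,\dots,x_t,\tilde h_{t+1},\dots,\tilde h_m)|\ge c\,\delta(a,b;S)/\sqrt{n_{ab}} .$$

The second takes the place of an eigenvector perturbation bound, and assumes no gap.

**Lemma 8.** For a fixed balanced split and a fixed $i$, with probability at least $1-e^{-A\ell}$, every unit vector $x$ orthogonal to the columns of $U_i$ satisfies $\|x^T\mathsf EX_i\|\le C\tau$.

**Lemma 9.** There is $C_1=C_1(m)$ such that, for a fixed split and fixed column indices, $|Z-\langle D,g\rangle|\le C_1\sqrt{\rho\ell}$ with probability at least $1-e^{-A\ell}$.

For each $t$ there is one context made of copies of $V$, and there are at most $2^{km}$ others. By the choice of $\ell$ and $A$, Lemmas 8 and 9 hold simultaneously for all contexts, pairs, drawn splits and indices, outside an event of probability $n^{-3}$. By Chernoff's bound, all splits are balanced outside an event of probability $n^{-3}$.

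The probability that Lemma 7 fails in all $n$ splits, for some pair and context, is at most $mn^22^{km}(1-c)^n$. This is below $n^{-3}$ for large $C_0$, because $k\le n/(C_0\log n)$. Assume from now on that none of these failures occurs.

If $a=b$, then $D=0$ and the pair is not marked. By induction, every partition held by the algorithm is therefore a grouping.

Suppose the current grouping $\mathcal P$ is coarse, and let $\mathcal Q$ attain the maximum in Definition 2. Take $a,b$ together in $\mathcal P$ and apart in $\mathcal Q$. Choose a context with $\delta:=\delta(a,b;S)\ge C_0\nu(a,b;S)$, and a split and vectors as in Lemma 7. Let
$$y=\frac{1_{V_a\cap G_1}}{|V_a\cap G_1|}-\frac{1_{V_b\cap G_1}}{|V_b\cap G_1|},\qquad \|y\|\le \frac C{\sqrt{n_{ab}}}.$$
On $G_2\times\dots\times G_m$ we have $D=(\mathsf E\mathbf W)(y,\cdot)$.

Replace $x_2,\dots,x_t$ one at a time by their projections $U_iU_i^Tx_i$. By Lemma 8, each replacement changes the value of the form by at most $C\tau\|y\|$. The final absolute value is thus at least
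$$\frac{c\delta-C\tau}{\sqrt{n_{ab}}}\ge\frac{cC_0}2\sqrt{\rho\ell k^{t-1}} .$$
Expand the projections in the columns of the $U_i$. The products of the coefficients have absolute sum at most $k^{(t-1)/2}$. Hence some $g$ satisfies $|\langle D,g\rangle|\ge(cC_0/2)\sqrt{\rho\ell}$, and for large $C_0$ Lemma 9 shows that the pair is marked.

This holds for all such pairs, so the next grouping refines $\mathcal Q$. The algorithm reaches the planted partition within $k-1$ rounds and stops there. ∎

## 5. Optimality for Fixed Patterns

### 5.1. Removing the Logarithm

Let $P=\rho B$ and $n_a/n\to\pi_a$. For $\mathbf c=(c_2,\dots,c_m)$ write $\pi_{\mathbf c}=\prod_l\pi_{c_l}$. Put $d=\rho n^{m-1}/(m-1)!$ and
$$J=\min_{a\ne b}\max_{0\le s\le1}\sum_{\mathbf c}\pi_{\mathbf c}\Big[(1-s)B(a,\mathbf c)+sB(b,\mathbf c)-B(a,\mathbf c)^{1-s}B(b,\mathbf c)^s\Big]>0 .$$

**Theorem 10.** Let $(B,\pi)$ be a pattern of order $r$ with positive entries, and let $d\to\infty$. For each $\varepsilon\in(0,1)$ there is $K$ with the following property. If $\rho n^m\ge Kn^{r/2}$, then a polynomial-time algorithm, given $B,\pi,\rho$, misclusters at most
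$$n\,e^{-(1-\varepsilon)Jd}$$
vertices with probability tending to one. Without the restriction on running time, $d\to\infty$ alone suffices.

For $r\ge3$, this gives exact recovery from $O(n^{r/2})$ edges. For $r=2$, it gives a vanishing error fraction whenever $d\to\infty$, and exact recovery whenever $\liminf Jd/\log n>1$. The constant 1 matches the converse of Zhang and Tan (2023) in the logarithmic degree regime. The last assertion of the theorem shows that their threshold is the information-theoretic threshold for every positive pattern.

### 5.2. A Matching Lower Bound

Now draw the labels independently from $\pi$, and let $x=1\{\sigma(1)=\sigma(2)\}$. By exchangeability, a method with vanishing error fraction yields an estimate of $x$ with vanishing mean squared error.

**Theorem 11.** Let $(B,\pi)$ have order $r\ge3$, and let $P=q+pB$ with $q>0$ and $p+q\le1/2$. Let $\mathcal P$ be a coarse $(r-1)$-stable grouping, and let $\psi$ record the block of every vertex. If
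$$\frac{p^2n^m}q\le\frac{n^{r/2}}{4(mL+2)^{m+2}},$$
then every polynomial $f$ of degree at most $L$ in the entries of $\mathbf W$, with coefficients that may depend on $\psi$, satisfies
$$\mathsf E(f-x)^2\ge\mathsf E\operatorname{Var}(x\mid\psi)-2n^{-1/2}.$$

The first term on the right is a positive constant. So even when the blocks are revealed, these polynomials gain almost nothing from the hypergraph. For $p=O(q)$ and polylogarithmic $L$, this matches Corollary 6 up to a polylogarithmic factor. It also covers the models of Theorem 10, on writing $\rho B=\rho\min B+\rho(B-\min B)$.

## 6. Concluding Remarks

An eigen-gap of the contracted matrix is not needed for efficient hypergraph partitioning. It suffices that every coarse partition can be refined using its own parts as contexts. For a fixed pattern, the hardest refinement determines the exponent $r/2$.

Theorem 11 concerns low-degree polynomials, so it is evidence of computational hardness and not a proof of it. We also do not claim that a large $\Gamma_n$ is necessary when the pattern changes with $n$. For graphs with more than $\sqrt n$ classes, other methods are known to pass the spectral threshold (Chin et al., 2025; Carpentier et al., 2025).

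## Supplementary Material

### A. Proofs of the Lemmas

**Proof of Lemma 7.** Take maximizers $x_2,\dots,x_t$ in Definition 1. Let $F$ be the value of $D$ after restricting its argument in each mode $l$ to $G_l$. Since $D$ vanishes on repeated indices,
$$|\mathsf EF|=(m+1)^{1-m}\,\delta(a,b;S)/\sqrt{n_{ab}} .$$
The variable $F$ is a sum of terms that each depend on $m-1$ of the independent uniform group assignments. For such functions, hypercontractivity gives $\mathsf EF^4\le C(\mathsf EF^2)^2$ (O'Donnell, 2014, Chapter 10). By the Paley–Zygmund inequality, $F^2\ge\mathsf EF^2/4\ge(\mathsf EF)^2/4$ with probability at least $c$. ∎

**Proof of Lemma 8.** Write $X_i=M+E$ and $X_i'=M'+E'$, where $M,M'$ are the expectations. The groups are disjoint, so each $m$-set contributes to at most one entry of the two matrices. Each entry of $E$ or $E'$ is a sum of independent centered variables bounded by $\beta$, with total variance at most $\rho$.

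We use the matrix Bernstein inequality (Tropp, 2012). For independent centered $d_1\times d_2$ matrices $Z_j$ of norm at most $R$, it states that
$$\mathsf P\Big(\big\|\textstyle\sum Z_j\big\|\ge s\Big)\le(d_1+d_2)\exp\Big(-\dfrac{s^2}{2\varsigma^2+2Rs/3}\Big),$$
where $\varsigma^2=\max(\|\sum\mathsf EZ_jZ_j^T\|,\|\sum\mathsf EZ_j^TZ_j\|)$.

Let $Q$ be a fixed matrix with rows $Q_T$ and at most $n^m$ columns. For $EQ$, the two variance terms are at most $\rho\|Q\|_F^2$ and $\rho n\|Q\|^2$. Thus, with probability at least $1-e^{-3A\ell}$,
$$\|EQ\|\le C\sqrt{\rho\ell}\,\big(\|Q\|_F+\sqrt n\|Q\|\big)+C\beta\ell\max_T\|Q_T\|.\tag{3}$$
The same holds for $E'$.

The rows of $M$ and $M'$ depend only on the class of the row vertex. Let $O$ have orthonormal columns spanning their common row space, which has dimension at most $k$. Applying (3) to $O$, to each coordinate vector and to the identity gives
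$$\|EO\|,\ \|E'O\|,\ \max_T\|E'e_T\|\le C\tau,\qquad \|E'\|\le C\big(\sqrt{\rho n^{t-1}\ell}+\beta\ell\big).$$
Now condition on $E'$ and take $Q=E'^T$, which has rank at most $n$. This gives
$$\|EE'^T\|\le C\sqrt{\rho n\ell}\,\|E'\|+C\beta\ell\tau\le C\tau^2 .$$
These bounds hold together with probability at least $1-e^{-A\ell}$.

Put $Y=X_iO$ and $Y'=X_i'O$. Then
$$X_iX_i'^T=YY'^T+E(I-OO^T)E'^T .$$
The first term has rank at most $k$, and the second has norm at most $C\tau^2$. So the $(k+1)$-st singular value of $X_iX_i'^T$ is at most $C\tau^2$.

For a unit vector $x$ orthogonal to $U_i$, the vector $w=Y^Tx$ therefore satisfies $\|Y'w\|\le C\tau^2$. Balance gives $\|Mz\|\le2\|M'z\|$ for all $z$, and hence
$$\|w\|^2\le\|Yw\|\le2\|M'Ow\|+C\tau\|w\|\le2\|Y'w\|+C\tau\|w\|.$$
It follows that $\|w\|\le C\tau$. Finally, $\|M^Tx\|=\|O^TM^Tx\|\le\|w\|+\|EO\|\le C\tau$. ∎

**Proof of Lemma 9.** Condition on the edges avoiding $v$ and $v'$. These determine $g$, and $\|g\|_F\le1$. Put $\theta=\sqrt{\rho/\ell}$. Since $|g_T-\bar g_T|\le g_T^2/\theta$ and $|D_T|\le\rho$, the mean of $Z$ is within $\rho/\theta=\sqrt{\rho\ell}$ of $\langle D,g\rangle$.

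The summands of $Z$ are independent and bounded by $\theta$, with total variance at most $2\rho$. Bernstein's inequality bounds the deviation by $C(\sqrt{\rho\ell}+\theta\ell)=2C\sqrt{\rho\ell}$ with the stated probability. ∎

### B. Proofs of the Corollaries

**Proof of Corollary 5.** Use $t=2$ and $S=(V,\dots,V)$. The choice $x_2=1_{V_a}/\sqrt{n_a}$ gives
$$|D(x_2,h_3,\dots,h_m)|=\frac{p_a(n_a-1)\cdots(n_a-m+1)}{\sqrt{n_a}\,n^{m/2-1}}\ge\frac{\lambda_a}{2\sqrt{n_a}},$$
and likewise for $b$. If $n_b\le n_a$, then
$$\delta(a,b;S)\ge\tfrac12\max\big(\lambda_b,\lambda_a\sqrt{n_b/n_a}\big)\ge\delta_n/2 .$$
The last step follows from (2), both for $b\neq j^*$ and for $b=j^*$.

Since $\delta_n\le\rho n^{m/2}$ and $kn_{\max}\ge n$, the hypothesis implies $\rho n^{m-1}\ge\log n$. Hence $\beta\ell\le\sqrt{\rho n\log n}$ and $\nu(a,b;S)\le3\sqrt{\rho kn_{\max}\log n}$. Taking $\mathcal Q$ to be the grouping into single classes gives $\Gamma_n\ge C_0$. ∎

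**Proof of Corollary 6.** Constants may now depend on the pattern. For a coarse $\mathcal P$, let $\mathcal Q$ be its $r$-refinement, which is strictly finer. For each newly separated pair, there are $S$ and $c_2,\dots,c_r$ with $B_S(a,c_2,\dots,c_r)\ne B_S(b,c_2,\dots,c_r)$.

Take $x_l$ to be the normalized indicator of $V_{c_l}$. The entries of $D$ are at most $p$ in absolute value, and an $O(1/n)$ fraction of the index tuples are excluded. So $\delta(a,b;S)\ge cpn^{m/2}$ for large $n$. On the other hand,
$$\nu(a,b;S)\le C\sqrt{\rho n^{r/2}\log n}+Cn^{(r-m)/2}\log n .$$
The hypothesis, together with $p\ge p^2/\rho$, makes both terms at most $\delta(a,b;S)/(2C_0)$ when $K$ is large. ∎

### C. Proof of Theorem 10

Constants may depend on the pattern. We choose a small $\eta>0$, then a large $K_0$, and then a much larger $K$. Put $\rho_0=K_0n^{r/2-m}$. Reserve each edge independently with probability $w=\rho_0/\rho\le K_0/K$. The reserved edges follow the model $\rho_0B$, and Steps 1–3 use only these edges.

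**Step 1: uniform counts.** A *wedge* is a sequence of distinct vertices
$$(u,u',z_2,\dots,z_r,y_{r+1},\dots,y_m,y'_{r+1},\dots,y'_m).$$
It is *present* if $\{u,z_2,\dots,z_r,y_{r+1},\dots,y_m\}$ and $\{u',z_2,\dots,z_r,y'_{r+1},\dots,y'_m\}$ are both reserved edges. Let $N=\rho_0^2n^{2m-r+1}=K_0^2n$. We claim that, with probability $1-o(1)$, the number of present wedges in every Cartesian product of vertex sets is within $\eta N$ of its mean.

Let $\Delta$ be the sum, over ordered pairs of wedges sharing an edge (identical pairs included), of the probability that both are present. Then
$$\Delta\le CN(1+\rho_0n^{m-r+1})\le CK_0N .$$
Janson's (1990) inequality states that the count $X$ of any fixed family of wedges satisfies $\mathsf P(X\le\mathsf EX-s)\le e^{-s^2/(2\Delta)}$. For $s=\eta N/2$ this is at most $e^{-c\eta^2K_0n}$. For large $K_0$, a union bound covers all of the at most $2^{2mn}$ products and their complements.

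The total count has variance at most $\Delta$, so it is within $\eta N/2$ of its mean with probability $1-O(1/n)$. Subtracting the count of the complement gives the upper bound and proves the claim.

Similarly, Bernstein's inequality and a union bound show that the number of ordered reserved edges in every product of $m$ sets is within $\eta\rho_0n^m$ of its mean, with probability $1-o(1)$. Assume both events. They apply also to sets chosen from the data.

**Step 2: refinement.** Let $\mathcal P_0$ have one block, and let $\mathcal P_{i+1}$ be the $r$-refinement of $\mathcal P_i$. This sequence reaches single classes within $k-1$ steps. Suppose that $\hat\psi:V\to\mathcal P_i$ is correct on all but $\varepsilon_in$ vertices. Define
$$H_{uu'}=1\{\hat\psi(u)=\hat\psi(u')\}+\frac{n^2}N\,\#\{\text{present wedges starting with }u,u'\text{ and having }\hat\psi(y_l)=\hat\psi(y_l')\text{ for all }l\}.$$
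For $u\in V_a$ and $u'\in V_b$, define
$$H^0_{uu'}=1\{a,b\text{ share a block of }\mathcal P_i\}+\sum_S\sum_{c_2,\dots,c_r}\pi_{c_2}\cdots\pi_{c_r}B_S(a,c_2,\dots,c_r)B_S(b,c_2,\dots,c_r),$$
where $S$ ranges over tuples of blocks of $\mathcal P_i$.

The matrix $H^0$ is a Gram matrix with entries in $[0,2]$. Two of its rows agree exactly when the vertices share a block of $\mathcal P_{i+1}$, and distinct rows are at distance at least $c\sqrt n$. The condition on wedges in the definition of $H$ describes a disjoint union of at most $k^m$ products. Step 1 therefore gives
$$\|H-H^0\|_{\infty\to1}:=\max_{x,y\in[-1,1]^n}x^T(H-H^0)y\le\gamma n^2,\qquad\gamma=C(\eta+\varepsilon_i)+o(1).$$

Let $\|R\|_G$ be the maximum of $\sum R_{uu'}\langle\xi_u,\xi'_{u'}\rangle$ over unit vectors $\xi_u,\xi'_{u'}$. Grothendieck's inequality states that $\|R\|_{\infty\to1}\le\|R\|_G\le2\|R\|_{\infty\to1}$. By semidefinite programming, find $\hat H\in[0,2]^{n\times n}$ minimizing $\|\hat H-H\|_G$ up to additive error one.

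Then $R=\hat H-H^0$ has entries in $[-2,2]$ and $\|R\|_{\infty\to1}\le C\gamma n^2$. Consequently
$$\|R\|^4\le\sum_{u',v'}R_{u'v'}\sum_{u,v}R_{uv'}R_{uv}R_{u'v}\le C\gamma n^4 .$$
The best rank-$k$ approximation of $\hat H$ is thus within squared Frobenius distance $8k\|R\|^2\le C\sqrt\gamma\,n^2$ of $H^0$.

Cluster its rows around $|\mathcal P_{i+1}|$ centers, trying all tuples of rows as centers and keeping the least sum of squared distances. This approximates the $k$-means optimum within a factor of two. So the matrix of assigned centers is also within squared distance $C\sqrt\gamma\,n^2$ of $H^0$.

Hence all but $C\sqrt\gamma\,n$ vertices have their center within $c\sqrt n/3$ of their row of $H^0$. For small $\gamma$, every block contains such vertices, so the centers correspond bijectively to the blocks. One naming of the clusters therefore has error fraction $\varepsilon_{i+1}\le C\sqrt\gamma$.

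Start from $\varepsilon_0=0$ and try every naming at each stage. This yields at most $(k!)^k$ labelings. One of them has an error fraction that can be made arbitrarily small by decreasing $\eta$.

**Step 3: selection.** For each labeling, compare its class proportions with $\pi$. Also compare its counts of ordered reserved edges of each type $(a_1,\dots,a_m)$, divided by $\rho_0n^m$, with $\pi_{a_1}\cdots\pi_{a_m}B(a_1,\dots,a_m)$. Select a labeling $\hat\sigma$ that minimizes the largest discrepancy. By Steps 1 and 2, this discrepancy is arbitrarily small for small $\eta$ and large $n$.

We claim that, for any prescribed $\varepsilon'>0$, the labeling $\hat\sigma$ then has at most $\varepsilon'n$ errors, up to a permutation preserving $B$ and $\pi$. By compactness and Step 1, it suffices to examine a limiting joint law of $(\sigma,\hat\sigma)$ with zero discrepancy. Both marginals are $\pi$, and $m$ independent copies satisfy
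$$\mathsf E[B(\sigma_1,\dots,\sigma_m)\mid\hat\sigma_1,\dots,\hat\sigma_m]=B(\hat\sigma_1,\dots,\hat\sigma_m).$$
The two values of $B$ have equal second moments, so they are equal almost surely. Two classes that receive a common label with positive probability would therefore have equal slices. Thus each label comes from a single class, and the joint law is given by a permutation preserving $B$ and $\pi$. This proves the claim, and we relabel accordingly.

**Step 4: the error exponent.** Assign to each vertex $v$ the label $a$ maximizing
$$L_v(a)=\sum_{e\ni v}\log B(a,\hat\sigma(e\setminus v))-d\sum_{\mathbf c}\pi_{\mathbf c}B(a,\mathbf c),$$
where the first sum runs over the unreserved edges.

Condition on the reserved edges. With probability $1-o(1)$, each vertex lies in $o(n^{m-1})$ of them. Every other $m$-set is an edge independently, with probability between $1-w$ and $1$ times its original probability.

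Let $v\in V_a$, $b\ne a$ and $s\in[0,1]$. For a Bernoulli variable $\xi$ of mean $\mu$ we have $\mathsf Ee^{\lambda\xi}\le\exp(\mu(e^\lambda-1))$. Since $B$ is positive, this gives
$$\log\mathsf Ee^{s(L_v(b)-L_v(a))}\le d\sum_{\mathbf c}\pi_{\mathbf c}\big[B(a,\mathbf c)^{1-s}B(b,\mathbf c)^s-(1-s)B(a,\mathbf c)-sB(b,\mathbf c)\big]+Cd\,(\varepsilon'+w+o(1)).$$
Optimize over $s$, and take $\varepsilon'$ and $K_0/K$ small. The expected number of errors is then at most $kn\,e^{-(1-\varepsilon/2)Jd}$. Markov's inequality and $d\to\infty$ give the stated bound.

For the last assertion, take $\rho_0=K_0n^{1-m}$ and run Step 3 over all labelings. Only the edge counts of Step 1 are needed, and $w\to0$. Step 4 is unchanged. ∎

### D. Proof of Theorem 11

Condition on $\psi$ throughout, so the labels remain independent. Let $P_e\in[q,1/2]$ be the probability of the edge $e$ given the labels. For a set $\alpha$ of $m$-sets, let $\kappa_\alpha$ be the joint cumulant of $x$ and $(P_e)_{e\in\alpha}$. The bound of Schramm and Wein (2022) for binary observations states that every $f$ of degree at most $L$ satisfies
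$$\mathsf E(f-x)^2\ge\operatorname{Var}(x)-\sum_{1\le|\alpha|\le L}\frac{\kappa_\alpha^2}{(q/2)^{|\alpha|}} .\tag{4}$$

Let $j=|\alpha|\ge1$. The cumulant is unchanged if each $P_e$ is replaced by $P_e-q\in[0,p]$. The recursion
$$\kappa_\alpha=\mathsf E\Big[x\prod_{e\in\alpha}(P_e-q)\Big]-\sum_{\alpha'\subsetneq\alpha}\kappa_{\alpha'}\,\mathsf E\prod_{e\in\alpha\setminus\alpha'}(P_e-q)$$
then gives $|\kappa_\alpha|\le(j+1)^jp^j$ by induction, because $1+\sum_{i<j}\binom ji j^i\le(j+1)^j$.

Call a vertex *private* if it lies in exactly one member of $\alpha$ and is neither 1 nor 2. Suppose that some $e\in\alpha$ has at least $m-r+1$ private vertices. In every moment appearing in the cumulant, we may replace $P_e$ by its average over the labels of $m-r+1$ of them. By $(r-1)$-stability and the symmetry of $B_S$, this average depends only on $\psi$. A joint cumulant of two or more variables vanishes if one of them is constant, so $\kappa_\alpha=0$. The cumulant also vanishes, by independence, if no member of $\alpha$ contains 1 or 2.

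Now let $\kappa_\alpha\ne0$. The number $s$ of private vertices is at most $j(m-r)$. Among the $jm$ incidences between vertices and members of $\alpha$, at least one involves 1 or 2. Every other non-private vertex uses at least two incidences. So the number of vertices outside $\{1,2\}$ is at most
$$s+\frac{jm-s-1}2\le j\Big(m-\frac r2\Big)-\frac12 .$$
There are therefore at most $2n^{j(m-r/2)-1/2}(jm+2)^{jm}$ such sets $\alpha$. By the hypothesis, the sum in (4) is at most
$$2n^{-1/2}\sum_{j\ge1}\Big[\frac{2p^2n^{m-r/2}(mL+2)^{m+2}}q\Big]^j\le2n^{-1/2}.$$
Averaging over $\psi$ completes the proof. ∎
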